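\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\cX{\mathcal X}\def\cY{\mathcal Y}\def\cH{\mathcal H}\def\cF{\mathcal F}
\def\cE{\mathcal E}\def\cR{\mathcal R}\def\NN{\mathcal{NN}}
\def\tR{\widetilde{\mathcal R}}\def\tE{\widetilde{\mathcal E}}
\def\R{\mathbb R}\def\E{\mathbb E}\def\eps{\varepsilon}\def\one{\mathbf 1}
\def\Lip{\operatorname{Lip}^1(\ell)}\def\clip{\operatorname{clip}}

\title{Minimax Bounds for Adversarial Excess Risk\\ in Terms of the Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial training of norm-constrained ReLU networks with a Lipschitz loss, taking the best $\alpha$-H\"older function on $[0,1]^d$ as the benchmark. Liu, Jiao, Wang and Huang bounded the adversarial excess risk of this procedure by $n^{-\alpha/(2d+3\alpha)}$, up to logarithms. We obtain $n^{-\min\{\alpha/m,1/2\}}$, up to logarithms and uniformly in the level of the $\ell_\infty$ attack, where $m$ is the dimension of the support of the unperturbed inputs. The ambient dimension does not enter the exponent, although the adversary can move in all $d$ directions. For the original network class we need $m>4$ and a covering condition that always holds with $m=d$. With a fixed layer of cosine features, every $m>0$ is allowed and the usual box-counting condition suffices. A lower bound at each attack level up to $1/8$ shows that the rate is minimax optimal. We also give consequences for classification and regression.
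\end{abstract}

\section{Introduction}

Adversarial training fits a predictor by minimizing the largest loss over a small cube around each input \cite{GSS,Madry}. Its generalization error has been bounded for many classes of neural networks \cite{Yin,AFM,MLK,Xiao}. Such bounds compare the estimator with the best network in the class. When the model is misspecified, one must also compare that network with the target function.

Liu, Jiao, Wang and Huang \cite{LJWH} carried out both comparisons for feedforward neural networks (FNNs) with a norm constraint. Their main theorem concerns a Lipschitz loss, an $\ell_\infty$ attack of level $\eps$, and a H\"older class of smoothness $\alpha\ge1$ in dimension $d$. Up to logarithms, it bounds the adversarial excess risk by
\begin{equation}\label{old}
n^{-\alpha/(2d+3\alpha)}+n^{-(d+3\alpha-1)/(2d+3\alpha)}\eps .
\end{equation}
Later approximation theorems \cite{YZ,Maiale} lead to better exponents, which are listed in Table \ref{tab}. All of them are of order $\alpha/d$ when $d$ is large.

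Without an attack, $d$ can often be replaced by the intrinsic dimension $m$ of the data, because the target only has to be approximated near the support \cite{NI,JSLH}. An attack invalidates this argument. For every $\eps>0$, the network is evaluated on a set with nonempty interior, however thin the support is. We ask what the optimal exponent is, and whether it is governed by $m$ or by $d$.

\begin{table}[ht]
\centering
\caption{Exponents $a$ in the rate $n^{-a}$, ignoring logarithms. Rows marked $*$ are not stated in the cited papers. They result from combining their approximation theorems with a pseudo-dimension bound or with Lemma \ref{gen} below.}\label{tab}
\begin{tabular}{lll}
\toprule
&Conditions&Exponent\\
\midrule
Liu et al.\ \cite{LJWH}&&$\alpha/(2d+3\alpha)$\\
Yang and Zhou \cite{YZ}$^*$&$\alpha<(d+3)/2$&$\alpha/(d+\min\{2\alpha,3\})$\\
Maiale \cite{Maiale}$^*$&$d\ge2$&$\min\{\alpha/(d+3-\frac{d-1}{2d+1}),1/2\}$\\
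\midrule
Theorem \ref{main}&Assumption \ref{A3}, $m>4$&$\min\{\alpha/m,1/2\}$\\
Theorem \ref{mink}(i)&Assumption \ref{A4}&$\min\{\alpha/(m+4),1/2\}$\\
Theorem \ref{mink}(ii)&Assumption \ref{A4}, cosine features&$\min\{\alpha/m,1/2\}$\\
Theorem \ref{lower}&lower bound, all estimators&$\min\{\alpha/m,1/2\}$\\
\bottomrule
\end{tabular}
\end{table}

We keep the decomposition of the excess risk into a generalization error $\cE_{gen}$ and an approximation error $\cE_{app}$. To bound $\cE_{app}$, however, we do not approximate the target on the attacked region. We construct a network whose range on every attack cube lies almost inside the range of the target. This gives the following results.
\begin{itemize}
\item The estimator of \cite{LJWH}, with a different width, depth and norm budget, attains the rate $n^{-\min\{\alpha/m,1/2\}}$ up to logarithms when $m>4$. The bound does not depend on $\eps$. Taking $m=d$ requires no condition on the support.
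\item With fixed cosine features as inputs, the same rate holds for every $m>0$ under a box-counting condition.
\item For the absolute loss, no estimator has a faster rate at any attack level $\eps\le1/8$.
\end{itemize}

Section \ref{setup} describes the setting and Section \ref{bounds} states the theorems. Sections \ref{examples}--\ref{concl} contain examples, a discussion of earlier work and open questions. All proofs are in the Appendix.

\subsection*{Notation}
We write $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$, $\clip(a)=\max\{-1,a\wedge1\}$ and $\one=(1,\dots,1)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$, $\alpha$ and the numbers $m,C_0$ in Assumptions \ref{A3} and \ref{A4}. Throughout, $n\ge3$.

\section{Problem setup}\label{setup}

\subsection{Adversarial risk}
Let $(X,Y)$ have distribution $P$ on $\cX\times\cY$, and put $B_\eps(x)=x+[-\eps,\eps]^d$. The natural and adversarial risks of a continuous function $f$ are
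\[
\cR_P(f)=\E\,\ell(f(X),Y),\qquad
\tR_P(f,\eps)=\E\sup_{z\in B_\eps(X)}\ell(f(z),Y).
\]
The next two conditions correspond to those of \cite{LJWH}.

\begin{assumption}\label{A1}
We have $0\le\eps\le1/2$, and the sets $\cX\subseteq[\eps,1-\eps]^d$ and $\cY\subseteq[-1,1]$ are compact.
\end{assumption}

\begin{assumption}\label{A2}
The loss $\ell:\R\times\cY\to[0,\infty)$ is continuous, and there is a finite constant $\Lip$ with $|\ell(u,y)-\ell(u',y)|\le\Lip|u-u'|$ for all $u,u',y$.
\end{assumption}

\subsection{A property of adversarial risk}
The adversarial risk depends on $f$ only through the intervals $f(B_\eps(x))$. This suggests a weak notion of approximation.

\begin{definition}
A function $g$ is a \emph{$\delta$-substitute} for $f$ if
\[
\min_{B_\eps(x)}f-\delta\le g(z)\le\max_{B_\eps(x)}f+\delta
\qquad\text{for all }x\in\cX\text{ and }z\in B_\eps(x).
\]
\end{definition}

\begin{lemma}\label{subrisk}
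Under Assumptions \ref{A1}--\ref{A2}, if $f,g$ are continuous and $g$ is a $\delta$-substitute for $f$, then $\tR_P(g,\eps)\le\tR_P(f,\eps)+\Lip\,\delta$.
\end{lemma}

\subsection{Intrinsic dimension}
For a closed axis-parallel box $Q$ and an integer $q\ge1$, cut every side of $Q$ into $q$ equal parts. Let $N(\cX,Q,q)$ be the number of the resulting $q^d$ closed boxes that meet $\cX$.

\begin{assumption}\label{A3}
$N(\cX,Q,q)\le C_0q^m$ for all $Q$ and $q$.
\end{assumption}

\begin{assumption}\label{A4}
$N(\cX,[0,1]^d,q)\le C_0q^m$ for all $q$.
\end{assumption}

Every set satisfies Assumption \ref{A3} with $m=d$ and $C_0=1$. A subset of a finite union of $m$-dimensional affine subspaces also satisfies it, since rescaling the axes maps such subspaces to subspaces of the same dimension. This covers $m$-sparse vectors and the range of a ReLU generator with $m$ inputs. It also holds for semialgebraic sets of dimension $m$, whose covering numbers are bounded in terms of the number and degrees of the defining polynomials \cite[Chapter 5]{YC}.

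Assumption \ref{A4} is weaker. It holds for compact $m$-dimensional $C^1$ submanifolds and for every set of upper Minkowski dimension less than $m$.

\subsection{Adversarial training with norm-constrained networks}
Let $\alpha=r+\beta\ge1$, with $r$ a nonnegative integer and $0<\beta\le1$. The H\"older class $\cH^\alpha$ consists of the functions on $\R^d$ whose partial derivatives of order at most $r$ are bounded by one, and whose derivatives of order $r$ satisfy $|\partial^\nu f(z)-\partial^\nu f(z')|\le\|z-z'\|_\infty^\beta$. Its members are $d$-Lipschitz for $\|\cdot\|_\infty$.

Let $\sigma(a)=a_+$. As in \cite{JWY,LJWH}, $\NN(W,L,K)$ is the class of functions
\[
g=A_L\,g_{L-1}\circ\dots\circ g_0,\qquad g_i(z)=\sigma(A_iz+b_i),
\]
whose hidden layers have width at most $W$ and whose weights satisfy
\[
\|A_L\|\prod_{i=0}^{L-1}\max\{\|(A_i,b_i)\|,1\}\le K .
\]
Here $\|\cdot\|$ is the largest $\ell_1$ norm of a row. We call $K$ the \emph{cost}. Such a function is $K$-Lipschitz for $\|\cdot\|_\infty$, and it is bounded by $K$ when $\|z\|_\infty\le1$. We also use networks whose inputs are cosine features:
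\[
\Phi_F(z)=\big(\cos(\pi qz_i)\big)_{1\le i\le d,\,1\le q\le F},\qquad
\NN_F(W,L,K)=\{g\circ\Phi_F:g\in\NN(W,L,K)\}.
\]

Let $\cF$ be one of these classes, and let $P_n$ be the empirical distribution of $n$ independent draws from $P$. The adversarial estimator and its adversarial excess risk are
\[
\widehat f_n\in\operatorname*{argmin}_{f\in\cF}\tR_{P_n}(f,\eps),\qquad
\tE(\widehat f_n,\eps)=\tR_P(\widehat f_n,\eps)-\inf_{f\in\cH^\alpha\cup\cF}\tR_P(f,\eps).
\]
The estimator does not use knowledge of $\cX$. No smoothness is required of $P$.

\section{Non-asymptotic error bounds}\label{bounds}

\subsection{Upper bounds for adversarial excess risk}
An integer $J\ge2$ will specify the resolution. We consider architectures with
\begin{equation}\label{arch}
W\ge2^{cJ},\qquad L\ge c\log J,\qquad K\ge J^c\,2^{J(m/2-\alpha)_+}.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold with $m>4$, and let $\cF=\NN(W,L,K)$. There is a constant $c$ such that, under \eqref{arch} and for every $\zeta>0$, with probability at least $1-e^{-\zeta}$ every adversarial estimator satisfies
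\[
\tE(\widehat f_n,\eps)\lesssim\Lip\,(\cE_{gen}+\cE_{app}),
\]
where
\[
\cE_{gen}=Kn^{-1/2}\big(\sqrt L\log^2n+\sqrt\zeta\big),\qquad\cE_{app}=2^{-\alpha J}.
\]
In particular, take $J=2+\lceil m^{-1}\log_2n\rceil$, any $W\ge2^{cJ}$, and $L,K$ within constant factors of their lower bounds in \eqref{arch}. Then
\begin{equation}\label{rate}
\tE(\widehat f_n,\eps)\lesssim\Lip\,\delta_n,\qquad
\delta_n=n^{-\min\{\alpha/m,1/2\}}(\log n)^{c+3},
\end{equation}
with probability at least $1-1/n$. For measurable $\widehat f_n$ the same bound holds in expectation.
\end{theorem}

Thus polynomial width and depth $O(\log\log n)$ suffice, and further width does no harm. Theorem \ref{main} improves \eqref{old} for every $d$ and every $\alpha\ge1$, with no condition on the support. For $d\ge5$ take $m=d$. For $d\le4$ take any $m\in(4,5)$, and note that $\alpha/(2d+3\alpha)\le\min\{\alpha/5,1/3\}$. The gain is largest for low-dimensional data. When $d=100$, $m=5$ and $\alpha=2$, the exponent rises from $1/103$ to $2/5$.

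\begin{theorem}\label{mink}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold with any $m>0$.
\begin{enumerate}
\item[(i)] For $\cF=\NN(W,L,K)$, the conclusions of Theorem \ref{main} hold with $m$ replaced by $m+4$ throughout.
\item[(ii)] For $\cF=\NN_F(W,L,K)$ with $F=\lceil2^{cJ}\rceil$, they hold with $m$ itself, after $\sqrt L\log^2n$ is replaced by $\sqrt{L+\log F}\,\log^2(nF)$. In particular, \eqref{rate} holds.
\end{enumerate}
\end{theorem}

\subsection{The attack does not increase the dimension}
Both theorems rest on the following result.

\begin{theorem}\label{approx}
Let Assumptions \ref{A1} and \ref{A3} hold with $m>4$. There are constants $c,C$ such that, under \eqref{arch}, every $f\in\cH^\alpha$ has a $C2^{-\alpha J}$-substitute in $\NN(W,L,K)$.

Under Assumptions \ref{A1} and \ref{A4} with $m>0$, the same is true with $m+4$ in place of $m$ in \eqref{arch}. It is also true with $m$ itself for $\NN_F(W,L,K)$, provided $F\ge2^{cJ}$.
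\end{theorem}

Uniform approximation on the cube could not replace this theorem. For $d>2\alpha$, its worst-case error over $\cH^\alpha$ is at least of order $(K\sqrt L)^{-2\alpha/(d-2\alpha)}$ \cite[Theorem 3.2]{JWY}. The sum of that error and $K\sqrt{L/n}$ is never of smaller order than $n^{-\alpha/d}$.

The geometric reason for Theorem \ref{approx} is that, when two axis-parallel cubes of equal size intersect, each contains a vertex of the other. It follows that
\[
z\longmapsto\inf\Big\{\max_{e\in\{\pm1\}^d}f(x+\eps e):\ x\in\cX,\ z\in B_\eps(x)\Big\}
\]
is a $0$-substitute for $f$. This function uses only the values of $f$ on $2^d$ translates of $\cX$. It may be discontinuous, and the infimum may have infinitely many terms. The proof replaces it by a minimum of $O(J^d)$ continuous functions that have sparse multiscale expansions.

The attack set is defined in \cite{LJWH} as $B_\eps(x)\cap\cX$, while the proof there uses the full cube. Our upper bounds cover both readings. Indeed, Theorem \ref{approx} with $\eps=0$ gives uniform approximation on $\cX$, and our bound on $\cE_{gen}$ does not use the shape of the attack sets. Applying the same observation to the set $[0,1]^d$ covers all $\ell_p$ attacks when $m\ge d$.

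\subsection{Minimax lower bound}

\begin{theorem}\label{lower}
Let $1\le m\le d$ be an integer, $0\le\eps\le1/8$, $\cY=[-1,1]$ and $\ell(u,y)=|u-y|$. There is a set $\cX$ satisfying Assumptions \ref{A1} and \ref{A3}, with $C_0$ depending only on $d$, such that
\[
\inf_{\widehat f}\sup_P\ \E\Big[\tR_P(\widehat f,\eps)-\inf_{f\in\cH^\alpha}\tR_P(f,\eps)\Big]\gtrsim n^{-\min\{\alpha/m,1/2\}}.
\]
The infimum is over all estimators, which need not be networks, and the supremum is over all distributions on $\cX\times\cY$.
\end{theorem}

Hence \eqref{rate} is optimal over Lipschitz losses, up to the logarithmic factor. The minimax exponent is the same at every attack level in $[0,1/8]$.

\section{Examples}\label{examples}
In this section the conditions of Theorem \ref{main} or Theorem \ref{mink}(ii) hold, and $\widehat f_n$ is tuned as in \eqref{rate}.

\subsection{Classification}
Let $\cY=\{-1,1\}$, fix a margin $\rho>0$, and train with the loss $\ell(u,y)=1\wedge(1-uy/\rho)_+$.

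\begin{corollary}\label{class}
With probability at least $1-1/n$,
\[
P\Big(\min_{z\in B_\eps(X)}Y\widehat f_n(z)\le0\Big)\le
\inf_{f\in\cH^\alpha}P\Big(\min_{z\in B_\eps(X)}Yf(z)<\rho\Big)+\frac{C\delta_n}{\rho}.
\]
\end{corollary}

If some H\"older function classifies robustly with margin $\rho$, the robust error therefore tends to zero at a rate set by $m$.

\subsection{Regression}
Train with $\ell(u,y)=(\clip(u)-y)^2$ and put $\bar f_n=\clip\circ\widehat f_n$. Let $\tR^{ls}_P$ denote the adversarial risk for the quadratic loss.

\begin{corollary}\label{reg}
With probability at least $1-1/n$,
\[
\tR^{ls}_P(\bar f_n,\eps)-\inf_{f\in\cH^\alpha}\tR^{ls}_P(f,\eps)\lesssim\delta_n.
\]
If $\E(Y\mid X)=f_0(X)$ with $f_0\in\cH^\alpha$, then on the same event $\|\bar f_n-f_0\|^2_{L_2(P_X)}\lesssim\delta_n+\eps$.
\end{corollary}

The corresponding bounds in \cite{LJWH} are both $n^{-2\alpha/(2d+5\alpha)}+n^{(d+1)/(2d+5\alpha)}\eps$, up to logarithms, and they diverge for fixed $\eps>0$. We do not claim that $\delta_n$ is optimal for the quadratic loss.

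\section{Related work}\label{related}
The setting comes from \cite{LJWH}. The network class and its calculus come from Jiao, Wang and Yang \cite{JWY}. Uniform approximation under this constraint was improved in \cite{YZ,Maiale}, and a spectral constraint is studied in \cite{Shi}. Minimax rates under attack have been obtained for regression \cite{PY,Peng} and classification \cite{ZPY}. Those papers assume a smooth regression function or class probability, and their rates involve the ambient dimension. The results on intrinsic dimension in \cite{NI,JSLH} concern the natural risk. Montasser, Hanneke and Srebro \cite{MHS} showed that robust learning may require predictors outside the benchmark class. Our substitutes make use of the same freedom.

The main new ingredients here are the reduction to the vertices of the attack cubes and its realization at small cost. Several tools are borrowed. Lemma \ref{minmax} chooses scales as in a Whitney decomposition, separately in each coordinate. Local Taylor expansions with hat functions follow \cite{Yar}. Lemma \ref{relu} combines table splitting, in the spirit of Lupanov \cite{Lup}, with the randomized Walsh transform \cite{AC}. Lowering the cost by multiplying a rapid oscillation by a slower amplitude also underlies the two-layer construction of \cite{Maiale}. Lemma \ref{cosine} is Bernstein's classical argument for absolute convergence, applied to Fourier features \cite{Tancik}.

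We claim no novelty for the generalization bound. Uniform covers for adversarial losses appear in \cite{MLK,Xiao}, and the passage from Rademacher complexity to such covers is from \cite{SST}.

\section{Conclusions}\label{concl}
Under $\ell_\infty$ attacks, the minimax exponent for Lipschitz losses is determined by the dimension of the clean data, and adversarial training with a norm constraint attains it.

Some questions remain. For networks without cosine features, we have not proved optimality up to logarithms when $m\le4$ and $\alpha\le2$, or under Assumption \ref{A4} alone. The threshold $4$ appears because a univariate oscillation of frequency $N$ costs about $N^2$; see \cite{NN} for related limits on depth. Our networks are wider than those of \cite{LJWH}, and both the constants and the power of the logarithm depend on $d$. Finally, the vertex argument is specific to cubes, so it leaves open the rate for Euclidean attacks on low-dimensional data.

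\appendix

\section{Auxiliary lemmas}

The first lemma collects Propositions 2.1 and 2.5 and Lemmas 2.3 and 3.6 of \cite{JWY}. Part (c) goes back to \cite{GRS}.

\begin{lemma}\label{calc}
\begin{enumerate}
\item[(a)] The class $\NN(W,L,K)$ increases with $W$, $L$ and $K$. If $g_i\in\NN(W_i,L_i,K_i)$ have compatible dimensions, then
\begin{align*}
\textstyle\sum_ia_ig_i&\in\textstyle\NN(\sum_iW_i,\ \max_iL_i,\ \sum_i|a_i|K_i),\\
(g_i)_i&\in\textstyle\NN(\sum_iW_i,\ \max_iL_i,\ \max_iK_i),\\
g_2\circ g_1&\in\NN(\max\{W_1,W_2\},\ L_1+L_2,\ K_2\max\{K_1,1\}).
\end{align*}
\item[(b)] For $0<\eta<1$, the product of $p$ numbers in $[-1,1]$ is computed within $\eta$ by a network of width $O_p(\eta^{-1/2})$ whose depth and cost depend only on $p$.
\item[(c)] On any $N$ points of $[-1,1]^D$, the empirical Rademacher complexity of $\NN(W,L,K)$ is at most $K\sqrt{2(L+2+\log(D+1))/N}$.
\end{enumerate}
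\end{lemma}

We use three consequences of part (a) and the homogeneity of $\sigma$.
\begin{enumerate}
\item[(N1)] A constant $a$ costs $|a|$, and $\clip$ has bounded cost. Passing from $g$ to $|g|$ adds one layer and doubles the cost. Multiplication by a sign can be done exactly, since
\begin{equation}\label{sign}
\chi w=|w+A\chi|-A\qquad\text{for }\chi\in\{\pm1\},\ |w|\le A.
\end{equation}
\item[(N2)] The function $\max\{a,b\}=\sigma(a-b)+\sigma(b)-\sigma(-b)$ costs at most $4$. By a binary tree, the maximum or minimum of $M\ge2$ numbers has width $O(M)$, depth $\lceil\log_2M\rceil$ and cost at most $4M^2$.
\item[(N3)] A continuous piecewise linear function $\psi$ on $[0,1]$, with slope jumps $\Delta_i$ at knots $\tau_i$, equals $\psi(0)+\psi'(0+)\sigma(z)+\sum_i\Delta_i\sigma(z-\tau_i)$. It has depth one and cost at most $|\psi(0)|+|\psi'(0+)|+2\sum_i|\Delta_i|$.
\end{enumerate}

\begin{lemma}[{from \cite[Theorem 12.8]{AB}}]\label{fat}
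Let a class of functions take values in $[-1,1]$, and let $0<\gamma\le1$. On any $M$ points, the logarithm of its $\ell_\infty$ covering number at radius $\gamma$ is at most a universal constant times $(1+\operatorname{fat}(\gamma/4))\log^2(2M/\gamma)$. Here $\operatorname{fat}$ is the fat-shattering dimension.
\end{lemma}

\begin{lemma}[{Bonami's inequality, \cite[Theorem 9.21]{OD}}]\label{bonami}
A polynomial $w$ of degree at most $d$ in independent uniform signs satisfies $\|w\|_p\le(p-1)^{d/2}\|w\|_2$ for $p\ge2$.
\end{lemma}

\section{Proofs of Lemma \ref{subrisk} and Theorem \ref{approx}}

\subsection{Proof of Lemma \ref{subrisk}}
The set $f(B_\eps(x))$ is a compact interval. So for each $z\in B_\eps(x)$ there is $z'\in B_\eps(x)$ with $|g(z)-f(z')|\le\delta$. Then $\ell(g(z),y)\le\ell(f(z'),y)+\Lip\,\delta$. Take the supremum over the cube and integrate. \qed

\subsection{Reduction to the vertices}
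Fix $J\ge2$ and put
\[
S=\lceil\alpha J\rceil,\qquad\bar\eps=\eps+2^{1-S}\le1,\qquad
\Sigma=\{s\in\{1,\dots,S\}^d:\ 2^{1-s_i}\le\bar\eps\text{ for all }i\}.
\]
Let $I_{s_i}$ be linear interpolation on $[0,1]$ at the multiples of $2^{-s_i}$, and let $I_s=I_{s_1}\otimes\dots\otimes I_{s_d}$. The operator $I_s$ is linear and positive, and it preserves constants. For $f\in\cH^\alpha$, $s\in\Sigma$ and $e\in\{\pm1\}^d$, define
\[
f_{s,e}(z)=f(z_1+e_12^{-s_1},\dots,z_d+e_d2^{-s_d}).
\]
This function belongs to $\cH^\alpha$. Let $Z_s$ be the set of $z\in[0,1]^d$ for which there are $x\in\cX$ and $e\in\{\pm1\}^d$ with
\[
|z_i-x_i-e_i\bar\eps|\le4\cdot2^{-s_i}\quad\text{for all }i.
\]

\begin{lemma}\label{minmax}
Let $x\in\cX$ and $z\in B_\eps(x)$, and let $H$ be the interval $f(B_{\bar\eps}(x))$.
\begin{enumerate}
\item[(a)] For every $s\in\Sigma$ there is $e$ with $I_sf_{s,e}(z)\in H$.
\item[(b)] There is $s\in\Sigma$ such that $z\in Z_s$ and $I_sf_{s,e}(z)\in H$ for every $e$.
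\end{enumerate}
\end{lemma}

\begin{proof}
The interpolation nodes used at $z$ are within $2^{-s_i}$ of $z$ in coordinate $i$. Hence $I_sf_{s,e}(z)$ is a convex combination of values $f(z')$ with
\[
0\le e_i(z_i'-z_i)\le2^{1-s_i}\quad\text{for all }i.
\]
It suffices to place all these points $z'$ in $B_{\bar\eps}(x)$.

For (a), take $e_i=1$ if $z_i\le x_i$ and $e_i=-1$ otherwise. Then $|z_i'-x_i|\le\max\{\eps,2^{1-s_i}\}\le\bar\eps$.

For (b), put $\rho_i=\bar\eps-|z_i-x_i|\in[2^{1-S},\bar\eps]$. Choose the integer $s_i$ with $2^{1-s_i}\le\rho_i<2^{2-s_i}$. Then $s\in\Sigma$. The upper bound on $\rho_i$ gives $z\in Z_s$, using the signs of $z_i-x_i$. The lower bound gives $|z_i'-x_i|\le|z_i-x_i|+\rho_i=\bar\eps$ for every $e$.
\end{proof}

We may therefore replace $I_sf_{s,e}$ by any upper bound that is accurate on $Z_s$.

\subsection{Sparse approximation from above}
For $0\le j\le J$ and a \emph{shape} $u\in\{0,\dots,j\}^d$, set
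\[
\Gamma_u=\prod_{i=1}^d\{0,\dots,2^{u_i}\},\qquad
R_k=\{z\in[0,1]^d:|2^{u_i}z_i-k_i|\le1\text{ for all }i\}\quad(k\in\Gamma_u).
\]
A \emph{block} of level $j$ and shape $u$ is a function
\begin{equation}\label{block}
h(z)=\sum_{k\in\Gamma_u}v_k\prod_{i=1}^d\phi_{i,k_i}(z_i),\qquad|v_k|\le1,
\end{equation}
whose factors $\phi_{i,a}:[0,1]\to[-1,1]$ have the following properties. They are continuous, and linear between consecutive multiples of $2^{-S}$. They vanish where $|2^{u_i}z-a|\ge1$. The supremum norm and the total variation of $\phi_{i,a}'$ are at most $C2^{u_i}$.

\begin{lemma}\label{above}
For $f\in\cH^\alpha$ and $s\in\Sigma$, there is a function $G$ with $G\ge I_sf$ on $[0,1]^d$ and $G\le I_sf+C2^{-\alpha J}$ on $Z_s$, of the form
\[
G=b+C\sum_{j=0}^J2^{-\alpha j}\sum_{|\nu|\le r}h_{j,\nu},\qquad|b|\lesssim1.
\]
Here $h_{j,\nu}$ is a block of level $j$ and shape $(s_i\wedge j)_i$, whose coefficient $v_k$ is zero unless $R_k$ meets $Z_s$.
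\end{lemma}

\begin{proof}
Let $\lambda(a)=(1-|a|)_+$. For $k\in\{0,\dots,2^j\}^d$, put $\Lambda_{j,k}(z)=\prod_i\lambda(2^jz_i-k_i)$, and let $p_{j,k}$ be the Taylor polynomial of $f$ of degree $r$ at $2^{-j}k$. Define $f_j=\sum_k\Lambda_{j,k}p_{j,k}$ and $f_{-1}=0$. On $[0,1]^d$ we have $\Lambda_{j-1,k'}=\sum_k\Lambda_{j-1,k'}(2^{-j}k)\Lambda_{j,k}$. Therefore
\[
f_j-f_{j-1}=\sum_k\Lambda_{j,k}q_{j,k},\qquad
q_{j,k}=p_{j,k}-\sum_{k'}\Lambda_{j-1,k'}(2^{-j}k)\,p_{j-1,k'},
\]
where $q_{0,k}=p_{0,k}$. The last sum is a convex combination of Taylor polynomials centered within $2^{1-j}$ of $2^{-j}k$. By Taylor's theorem there is a constant $C_1$ such that $|f-f_j|\le C_12^{-\alpha j}$ on $[0,1]^d$, and $|q_{j,k}|\le C_12^{-\alpha j}$ on $\{z\in\R^d:\|2^jz-k\|_\infty\le1\}$.

Put $\tilde q_{j,k}=q_{j,k}-C_12^{-\alpha j}$ and $b=C_12^{-\alpha J}+C_1\sum_{j=0}^J2^{-\alpha j}$. Then $\Lambda_{j,k}\tilde q_{j,k}\le0$, and
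\begin{equation}\label{full}
b+\sum_{j=0}^J\sum_kI_s(\Lambda_{j,k}\tilde q_{j,k})=I_sf_J+C_12^{-\alpha J}.
\end{equation}
The right side lies between $I_sf$ and $I_sf+2C_12^{-\alpha J}$.

By equivalence of norms on polynomials of degree $r$, we can write $\tilde q_{j,k}(z)=\sum_{|\nu|\le r}c_{j,k,\nu}(2^jz-k)^\nu$ with $|c_{j,k,\nu}|\lesssim2^{-\alpha j}$. With $\theta_p(a)=a^p\lambda(a)$, this gives
\[
I_s(\Lambda_{j,k}\tilde q_{j,k})(z)=\sum_{|\nu|\le r}c_{j,k,\nu}\prod_{i=1}^dI_{s_i}\big[\theta_{\nu_i}(2^j\cdot-k_i)\big](z_i).
\]
Let $u_i=s_i\wedge j$ and consider the $i$th factor. If $s_i\ge j$, it vanishes where $|2^jz_i-k_i|\ge1$ and is bounded by one. Its slopes are averages of the derivative of $\theta_{\nu_i}(2^j\cdot-k_i)$ over consecutive intervals, so their size and total variation are $O(2^j)$. If $s_i<j$, the argument of $\theta_{\nu_i}$ is an integer at each interpolation node. The factor is then zero unless $\nu_i=0$ and $k_i=2^{j-s_i}a_i$ for an integer $a_i$. In that case it equals $\lambda(2^{s_i}z_i-a_i)$.

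Thus the nonzero terms at level $j$ can be indexed by $a\in\Gamma_u$, through $k_i=2^{j-u_i}a_i$. The term with index $a$ vanishes outside $R_a$, and its factors are as in \eqref{block}. Define $G$ by deleting from \eqref{full} every term for which $R_a$ misses $Z_s$. The deleted terms are nonpositive everywhere and zero on $Z_s$. This proves both inequalities.
\end{proof}

For $k\in\Gamma_u$ and an integer $0\le t\le j$, define the ancestor $\pi_t(k)$ by $\pi_t(k)_i=\lfloor k_i/2^{(u_i-t)_+}\rfloor$.

\begin{lemma}\label{count}
Under Assumption \ref{A4}, every block of level $j$ in Lemma \ref{above} satisfies
\begin{equation}\label{sparse}
\#\{k:v_k\ne0\}\lesssim2^{jm}.
\end{equation}
Under Assumption \ref{A3}, it also satisfies
\begin{equation}\label{spread}
\#\{k:v_k\ne0,\ \pi_t(k)=a\}\lesssim2^{(j-t)m}\qquad\text{for all }0\le t\le j\text{ and all }a.
\end{equation}
\end{lemma}

\begin{proof}
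If $R_k$ meets $Z_s$, then, since $u_i\le s_i$, there are $x\in\cX$ and $e\in\{\pm1\}^d$ with
\begin{equation}\label{near}
|2^{-u_i}k_i-x_i-e_i\bar\eps|\le5\cdot2^{-u_i}\quad\text{for all }i.
\end{equation}
Fix one of the $2^d$ vectors $e$. As $x$ ranges over a box with sides at most $2^{-u_i}$, at most $12^d$ indices $k$ satisfy \eqref{near}. Assumption \ref{A4} with $q=2^j$ now gives \eqref{sparse}.

If also $\pi_t(k)=a$, then $2^{-u_i}k_i\in2^{-(u_i\wedge t)}[a_i,a_i+1]$. So \eqref{near} confines $x$ to a box $Q$, depending on $a$ and $e$, with sides $11\cdot2^{-(u_i\wedge t)}$. Apply Assumption \ref{A3} to $Q$ with $q=11\cdot2^{j-t}$. The small boxes have sides $2^{-(u_i\wedge t)-(j-t)}\le2^{-u_i}$, and at most $C_0q^m$ of them meet $\cX$. This gives \eqref{spread}.
\end{proof}

\subsection{Networks for sparse blocks}
The next two lemmas show that the cost of a block is about the square root of the bound on its number of nonzero coefficients.

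\begin{lemma}\label{relu}
Let $h$ be a block of level $j\le J$ that satisfies \eqref{spread} with $m>4$. There is a network within $2^{-S}$ of $h$ on $[0,1]^d$, with width at most $2^{CJ}$, depth at most $C\log J$ and cost at most $J^C2^{jm/2}$. If only \eqref{sparse} holds, with $m>0$, the same is true with cost $J^C2^{j(m+4)/2}$.
\end{lemma}

\begin{proof}
We prove the first assertion and give the change needed for the second at the end.

\emph{Step 1: scales and colors.} Put $t_0=0$ and $t_l=j\wedge(\lfloor mt_{l-1}/4\rfloor+1)$, stopping at the first $T$ with $t_T=j$. Since $m>4$,
\begin{equation}\label{scales}
T\lesssim\log J,\qquad4^{t_l}\,2^{-mt_{l-1}/2}\le4\quad(1\le l\le T).
\end{equation}
Color $k\in\Gamma_u$ by the residues modulo $3$ of all coordinates of $\pi_{t_0}(k),\dots,\pi_{t_T}(k)$. There are at most $3^{d(T+1)}\le J^C$ colors. Fix a color class $\Theta$. It is a product set $\prod_i\Theta_i$. The map $\pi_0$ is constant on $\Theta$, because its coordinates lie in $\{0,1\}$, and $\pi_j$ is the identity. Say that a network \emph{reads} a function $w:\Theta\to\R$ if it equals $w(k)$ on $R_k$ for every $k\in\Theta$.

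\emph{Step 2: reading signs.} Suppose that $\chi(k)=\prod_i\chi_i(\pi_{t_l}(k)_i)$, where each $\chi_i$ takes values in $\{\pm1\}$. We claim that $\chi$ can be read with depth $O(1)$, width $O(2^{t_l})$ and cost $O(4^{t_l})$.

The definition of $\pi_{t_l}$ gives
\[
\big|2^{u_i\wedge t_l}z_i-\pi_{t_l}(k)_i\big|\le1\qquad\text{for }z\in R_k.
\]
The values $a=\pi_{t_l}(k)_i$, $k\in\Theta$, are congruent modulo $3$, so the intervals $[a-1,a+1]$ are disjoint. Hence there is a piecewise linear function of $z_i$, bounded by one and with knots at the multiples of $2^{-(u_i\wedge t_l)}$, that equals $\chi_i(a)$ whenever $|2^{u_i\wedge t_l}z_i-a|\le1$. By (N3) it costs $O(4^{t_l})$. Multiplying these $d$ functions by means of \eqref{sign} proves the claim.

\emph{Step 3: a nested Walsh expansion.} Write $2^{-u_i}k_i=\pi_0(k)_i+\sum_{p=1}^{u_i}b_{i,p}(k)2^{-p}$ with binary digits $b_{i,p}$. Let
\[
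D_l=\{(i,p):t_{l-1}<p\le t_l\wedge u_i\},\qquad
\chi_\omega(k)=(-1)^{\sum_{(i,p)\in\omega}b_{i,p}(k)}\quad(\omega\subseteq D_l).
\]
These functions have the form treated in Step 2 at scale $t_l$. Let $\xi(k)=\prod_i\xi_i(k_i)$, with signs $\xi_i(a)$ to be chosen. For $0\le l\le T$ and $\boldsymbol\omega=(\omega_{l+1},\dots,\omega_T)$ with $\omega_q\subseteq D_q$, define
\[
w_{l,\boldsymbol\omega}(k)=\sum_{k'\in\Theta:\ \pi_{t_l}(k')=\pi_{t_l}(k)}v_{k'}\,\xi(k')\prod_{q>l}\chi_{\omega_q}(k').
\]
The functions $w_{0,\boldsymbol\omega}$ are constant on $\Theta$, and $w_T(k)=v_k\xi(k)$. The average of $\chi_\omega(k)\chi_\omega(k')$ over $\omega\subseteq D_l$ is one if $k$ and $k'$ have the same digits in $D_l$, and zero otherwise. Therefore
\begin{equation}\label{walsh}
w_{l,\boldsymbol\omega}=2^{-|D_l|}\sum_{\omega\subseteq D_l}\chi_\omega\,w_{l-1,(\omega,\boldsymbol\omega)}\qquad(1\le l\le T).
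\end{equation}

Choose the $\xi_i(a)$ independently and uniformly. The products $\xi(k')$ are orthonormal. So $w_{l,\boldsymbol\omega}(k)$ is a polynomial of degree $d$ in these signs, and by \eqref{spread} its second moment is $O(2^{(j-t_l)m})$. There are $N\le2^{CJ}$ triples $(l,\boldsymbol\omega,k)$. Put $p=2+\log N$. By Markov's inequality, each of these variables exceeds $e$ times its $L_p$ norm in absolute value with probability at most $e^{-p}<1/N$. Lemma \ref{bonami} and a union bound therefore give signs for which
\[
|w_{l,\boldsymbol\omega}(k)|\le A_l:=CJ^{d/2}2^{(j-t_l)m/2}\qquad\text{for all }l,\boldsymbol\omega,k.
\]

\emph{Step 4: reading the coefficients.} We build networks that read all the $w_{l,\boldsymbol\omega}$ at cost at most $K_l$. For $l=0$ these are constants, and $K_0=A_0$. For $l\ge1$, evaluate each product in \eqref{walsh} by \eqref{sign} with $A=A_{l-1}$. The result is exact on every $R_k$, $k\in\Theta$. Since \eqref{walsh} is an average, Step 2 and \eqref{scales} give
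\begin{equation}\label{rec}
K_l\le2K_{l-1}+CA_{l-1}4^{t_l}\le2K_{l-1}+4CA_0.
\end{equation}
Thus $K_T\lesssim2^TA_0\le J^C2^{jm/2}$. Each stage adds $O(1)$ layers. The widths satisfy $W_l\le2^{|D_l|}(W_{l-1}+C2^j)$, and $\sum_l|D_l|\le dj$, so $W_T\lesssim(T+1)2^{(d+1)j}$.

Now multiply $w_T$ by $\xi$, using Step 2 at scale $j$ and \eqref{sign} with $A=1$. As $4^j\le2^{jm/2}$, we obtain a network $V$ that reads $k\mapsto v_k$ at cost $J^C2^{jm/2}$.

\emph{Step 5: assembling the block.} Put $\Psi_i=\sum_{a\in\Theta_i}\phi_{i,a}$. The summands have disjoint supports, so $|\Psi_i|\le1$. By (N3), $\Psi_i$ has width $O(2^S)$ and cost $O(4^j)$. The $k$th product in \eqref{block} vanishes outside $R_k$, so on all of $[0,1]^d$,
\[
\clip(V(z))\prod_{i=1}^d\Psi_i(z_i)=\sum_{k\in\Theta}v_k\prod_{i=1}^d\phi_{i,k_i}(z_i).
\]
Approximate the product on the left by Lemma \ref{calc}(b) with $\eta=2^{-S}3^{-d(T+1)}$. Summing over the colors proves the first assertion.

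Under \eqref{sparse} alone, use only the scales $t_0=0$ and $t_1=j$, or only $t_0$ if $j=0$. Step 4 then needs only the bound $A_0$, which follows from \eqref{sparse}. The first inequality in \eqref{rec} gives $K_1\lesssim A_04^j\lesssim J^{d/2}2^{j(m+4)/2}$. The remaining costs are $O(4^j)$, and the rest of the proof is unchanged.
\end{proof}

\begin{lemma}\label{cosine}
Let $h$ be a block of level $j\le J$ that satisfies \eqref{sparse}, and let $F\ge F_0:=2^{(d+1)J+2S}$. There is a network $g$ of width at most $2^{CJ}$, depth $O(1)$ and cost $O(2^{jm/2})$ such that $|g\circ\Phi_F-h|\lesssim2^{-S}$ on $[0,1]^d$.
\end{lemma}

\begin{proof}
Put $N_i=2^{u_i}$. For $E\subseteq\{1,\dots,d\}$, let $\partial_E=\prod_{i\in E}\partial_i$. The boxes $R_k$ have bounded overlap and volume $O(\prod_iN_i^{-1})$. Hence
\[
\|\partial_Eh\|_{L_2}^2\prod_{i\in E}N_i^{-2}\lesssim\|v\|_2^2\prod_{i=1}^dN_i^{-1}.
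\]
Let $\hat h(q)$, $q\in\{0,1,\dots\}^d$, be the coefficients of $h$ in the orthonormal cosine basis of $L_2([0,1]^d)$. Integrate by parts in the coordinates in $E$. There are no boundary terms, because $\sin(\pi q_iz_i)$ vanishes at $0$ and $1$. Bessel's inequality gives $\sum_q\hat h(q)^2\prod_{i\in E}(\pi q_i)^2\le\|\partial_Eh\|_{L_2}^2$. Summing over $E$, we get
\[
\sum_q\hat h(q)^2\prod_{i=1}^d(1+q_i^2/N_i^2)\lesssim\|v\|_2^2\prod_{i=1}^dN_i^{-1}.
\]
The sum of $(1+a^2/N_i^2)^{-1}$ is at most $3N_i$ over integers $a\ge0$, and at most $N_i^2/F_0$ over $a>F_0$. By the Cauchy--Schwarz inequality,
\[
\sum_q|\hat h(q)|\lesssim\|v\|_2\lesssim2^{j(m\wedge d)/2},\qquad
\sum_{\|q\|_\infty>F_0}|\hat h(q)|\lesssim\|v\|_2(2^j/F_0)^{1/2}\lesssim2^{-S}.
\]
In particular, the series converges uniformly to $h$. Each basis function with $\|q\|_\infty\le F_0$ is a bounded constant times a product of at most $d$ coordinates of $\Phi_F$. Approximate these products by Lemma \ref{calc}(b) with $\eta=2^{-S-dJ}$, and take their linear combination.
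\end{proof}

\subsection{Proof of Theorem \ref{approx}}
We treat the first assertion. For $s\in\Sigma$ and $e\in\{\pm1\}^d$, let $G_{s,e}$ be the function that Lemma \ref{above} gives for $f_{s,e}$. By Lemma \ref{count}, each of its blocks can be replaced by a network from Lemma \ref{relu}. This yields a network $g_{s,e}$ with $|g_{s,e}-G_{s,e}|\lesssim2^{-S}\le2^{-\alpha J}$. Its cost is at most
\[
J^C\sum_{j=0}^J2^{j(m/2-\alpha)}\le(J+1)J^C\,2^{J(m/2-\alpha)_+}.
\]
Define
\[
g=\min_{s\in\Sigma}\ \max_{e\in\{\pm1\}^d}g_{s,e}.
\]
We have $|\Sigma|\le S^d\lesssim J^d$. By (N2), this last operation adds $O(\log J)$ layers and multiplies the width and the cost by at most $J^C$. So $g\in\NN(W,L,K)$ if $c$ in \eqref{arch} is large enough.

Let $x\in\cX$, $z\in B_\eps(x)$ and $H=f(B_{\bar\eps}(x))$. Since $G_{s,e}\ge I_sf_{s,e}$ everywhere, Lemma \ref{minmax}(a) gives $g(z)\ge\min H-C2^{-\alpha J}$. For the $s$ in Lemma \ref{minmax}(b) we have $z\in Z_s$, so $G_{s,e}(z)\le\max H+C2^{-\alpha J}$ for every $e$. Hence $g(z)\le\max H+C2^{-\alpha J}$, after enlarging $C$. Finally, $f$ is $d$-Lipschitz, so the endpoints of $H$ are within $d\,2^{1-S}$ of those of $f(B_\eps(x))$. Thus $g$ is a $C2^{-\alpha J}$-substitute for $f$.

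The other two assertions follow by the same argument from the second part of Lemma \ref{relu} and from Lemma \ref{cosine}, respectively. \qed

\section{Proofs of the remaining theorems and corollaries}

\subsection{Proofs of Theorems \ref{main} and \ref{mink}}
Write $\tilde\ell_g(x,y)=\sup_{z\in B_\eps(x)}\ell(g(z),y)-\ell(0,y)$. For networks without features, set $F=1$ in the next lemma.

\begin{lemma}\label{gen}
With probability at least $1-e^{-\zeta}$,
\[
\Delta:=\sup_{g\in\cF}|(P-P_n)\tilde\ell_g|\lesssim\Lip\,Kn^{-1/2}\big(\sqrt{L+\log F}\,\log^2(nF)+\sqrt\zeta\big).
\]
\end{lemma}

\begin{proof}
Let $\cF_1=\cF/K$ and $L'=L+\log F$. Members of $\cF_1$ are bounded by one and are $\pi F$-Lipschitz on $[0,1]^d$. If $N$ points are $\gamma$-shattered, the Rademacher complexity on those points is at least $\gamma$. So Lemma \ref{calc}(c) gives $\operatorname{fat}(\gamma)\lesssim L'/\gamma^2$.

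Take a grid of $O((nF)^d)$ points that is within $1/(4\pi nF)$ of every point of the cube. Let $n^{-1/2}\le\gamma\le1$. Two members of $\cF_1$ that differ by at most $\gamma/2$ on the grid differ by at most $\gamma$ everywhere. By Lemma \ref{fat}, the covering numbers satisfy
\[
\log\mathcal N(\gamma,\cF_1,\|\cdot\|_\infty)\lesssim L'\gamma^{-2}\log^2(nF).
\]
We have $\tilde\ell_0=0$ and $\|\tilde\ell_g-\tilde\ell_{g'}\|_\infty\le\Lip\|g-g'\|_\infty$. Symmetrization and Dudley's entropy integral give
\[
\E\Delta\lesssim\frac{\Lip\,K}{\sqrt n}\Big(1+\sqrt{L'}\log(nF)\int_{n^{-1/2}}^1\frac{d\gamma}{\gamma}\Big).
\]
Since $|\tilde\ell_g|\le\Lip\,K$, McDiarmid's inequality gives $\Delta\le\E\Delta+\Lip\,K\sqrt{2\zeta/n}$ with probability at least $1-e^{-\zeta}$.
\end{proof}

Every empirical minimizer satisfies $\tR_P(\widehat f_n,\eps)\le\inf_{g\in\cF}\tR_P(g,\eps)+2\Delta$. By Theorem \ref{approx} and Lemma \ref{subrisk},
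\[
\inf_{g\in\cF}\tR_P(g,\eps)\le\inf_{f\in\cH^\alpha\cup\cF}\tR_P(f,\eps)+C\,\Lip\,2^{-\alpha J}.
\]
Together with Lemma \ref{gen}, this proves the bound by $\cE_{gen}+\cE_{app}$ in all three cases.

For the stated choice of $J$, we have $2^{-\alpha J}\le n^{-\alpha/m}$, $K\lesssim n^{(1/2-\alpha/m)_+}\log^cn$ and $L+\log F\lesssim\log n$. In Theorem \ref{mink}(i), read $m+4$ for $m$. Taking $\zeta=\log n$ gives \eqref{rate}, and integrating the tail in $\zeta$ gives the bound in expectation. \qed

\subsection{Proof of Theorem \ref{lower}}
Let $Q=[3/8,5/8]^m\times\{1/2\}^{d-m}$ and $\cX=Q\cup(Q+2\eps\one)\cup(Q-2\eps\one)$. This set lies in $[\eps,1-\eps]^d$ and in a union of three $m$-dimensional affine subspaces. We prove the lower bounds $n^{-\alpha/m}$ and $n^{-1/2}$ separately.

\subsubsection*{The bound $n^{-\alpha/m}$}
For $x\in Q$, put $x^\pm=x\pm\eps\one$ and $M_g(x)=\{g(x^+)+g(x^-)\}/2$. Let $P_{x,y}$ give mass $1/2$ to $(x,y)$, and mass $1/4$ to each of $(x+2\eps\one,1)$ and $(x-2\eps\one,-1)$. The point $x^\pm$ lies in both $B_\eps(x)$ and $B_\eps(x\pm2\eps\one)$. So every function $g$ satisfies
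\begin{equation}\label{gadget}
\begin{split}
\tR_{P_{x,y}}(g,\eps)&\ge\frac{1-g(x^+)}4+\frac{1+g(x^-)}4+\frac12\max\{g(x^+)-y,\ y-g(x^-)\}\\
&=\frac12+\frac12|M_g(x)-y|.
\end{split}
\end{equation}
Equality holds if, on $[0,1]^d$, $g$ is bounded by one and nondecreasing in each coordinate.

Take the grid of spacing $h=1/(4\lceil(6n)^{1/m}\rceil)$ in $Q$. It has at least $6n$ points. Call two distinct grid points $x,x'$ adjacent if $\|x'-x\pm2\eps\one\|_\infty<h/2$ for one of the signs. Each point has at most two neighbors, so there are pairwise nonadjacent points $x_1,\dots,x_{2n}$.

Choose a smooth function $f_0\in\frac12\cH^\alpha$ that equals $c_0\sum_iz_i$ on $[0,1]^d$, with $c_0>0$. Choose a smooth function $\psi$ supported in $(-1/2,1/2)^d$, with $0\le\psi\le1=\psi(0)$. For $\tau\in\{\pm1\}^{2n}$, put
\[
f_\tau(z)=f_0(z)+c_1h^\alpha\sum_{k=1}^{2n}\tau_k\,\psi\big((z-x_k^+)/h\big).
\]
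The bumps have disjoint supports, so the derivatives of order $p\le r+1$ of the perturbation are $O(c_1h^{\alpha-p})$. For a small constant $c_1$, it follows that $f_\tau\in\cH^\alpha$. Since $\alpha\ge1$, we can also ensure that $f_\tau$ is nondecreasing in each coordinate on $[0,1]^d$. By nonadjacency,
\[
y_k:=M_{f_\tau}(x_k)=M_{f_0}(x_k)+\tau_k\eta,\qquad
\eta=\tfrac12c_1h^\alpha\{1+\psi(-2\eps\one/h)\}\ge\tfrac12c_1h^\alpha.
\]

Let $P_\tau=(2n)^{-1}\sum_kP_{x_k,y_k}$. The equality case of \eqref{gadget} gives $\tR_{P_\tau}(f_\tau,\eps)=1/2$. Hence the excess risk of any estimator $\widehat f$ is at least
\[
\frac1{4n}\sum_{k=1}^{2n}\big|M_{\widehat f}(x_k)-M_{f_0}(x_k)-\tau_k\eta\big|.
\]
Draw $\tau$ uniformly. With probability $(1-1/(2n))^n\ge1/2$, no observation comes from the $k$th mixture component. On that event the sample is independent of $\tau_k$, and the $k$th term has conditional mean at least $\eta$. The average excess risk is therefore at least $\eta/4\gtrsim n^{-\alpha/m}$.

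\subsubsection*{The bound $n^{-1/2}$}
Fix $x\in Q$ and put $\gamma=1/(4\sqrt n)$. For $\tau\in\{\pm1\}$, let $X=x$ and let $Y\in\{\pm1\}$ have mean $\tau\gamma$. The constant function $\tau\in\cH^\alpha$ has risk $1-\gamma$. Any $g$ has adversarial risk at least $\E|Y-\clip(g(x))|=1-\tau\gamma\clip(g(x))$. So its excess risk is nonnegative, and it is at least $\gamma$ when $\tau g(x)\le0$.

The Kullback--Leibler divergence between the two laws of the sample is $n\gamma\log\frac{1+\gamma}{1-\gamma}\le3/16$. By Pinsker's inequality their total variation distance is below $1/2$. For one value of $\tau$, the event $\tau\widehat f(x)\le0$ thus has probability at least $1/4$. The expected excess risk is then at least $\gamma/4$. \qed

\subsection{Proofs of Corollaries \ref{class} and \ref{reg}}
The margin loss has $\Lip=1/\rho$, and it lies between the indicators of $\{uy\le0\}$ and $\{uy<\rho\}$. Corollary \ref{class} follows from \eqref{rate}.

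The clipped quadratic loss has $\Lip\le4$. It agrees with the quadratic loss on $\cH^\alpha$, and its value at $\widehat f_n$ is the quadratic loss of $\bar f_n$. So \eqref{rate} gives the first bound of Corollary \ref{reg}. Let $\cR_P^{ls}$ be the natural quadratic risk. Since $f_0$ is $d$-Lipschitz, $\tR_P^{ls}(f_0,\eps)\le\cR_P^{ls}(f_0)+4d\eps$. Therefore
\[
\|\bar f_n-f_0\|^2_{L_2(P_X)}=\cR^{ls}_P(\bar f_n)-\cR^{ls}_P(f_0)
\le\tR^{ls}_P(\bar f_n,\eps)-\tR^{ls}_P(f_0,\eps)+4d\eps\lesssim\delta_n+\eps.
\]
\qed

\end{document}
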